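# Two-Sided Berry–Esseen Bounds for the Smoothed Grenander Estimator without Smoothness or Strict Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the normal approximation of the kernel smoothed Grenander estimator of a nonincreasing density $f$ at a point. We assume that $f$ is bounded, that it is bounded away from zero on the kernel window, that this window has probability at most $1/2$, and that the kernel is a compactly supported density of bounded variation. For the estimator scaled by the standard deviation of the ordinary kernel estimator, we bound the Kolmogorov distance to normality from above and below, for every sample size $n$ and bandwidth $h$. The bounds agree up to constant factors and an additive term of order $(nh)^{-1/2}$. They depend on the bias and on one explicit quantity, the variation of the kernel within intervals on which $f$ is statistically indistinguishable from a constant. Studentization adds one variance term. We compute the order of this quantity at regular points and at points where $f'$ vanishes like a power.

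**Keywords:** Berry–Esseen, Grenander estimator, Kernel, Least concave majorant, Stein's method.

**Mathematics Subject Classification (2010):** 62G07, 62G20, 60F05.

## 1. Introduction

Many statistical problems come with a shape restriction, and a basic example is a density known to be nonincreasing. Let $X_1,\dots,X_n$ be independent with such a density $f$ on $[a,b]$, distribution function $F$ and empirical distribution function $F_n$. The Grenander estimator $\tilde f_n$ is the left derivative of the least concave majorant $\hat F_n$ of $F_n$. Smoothing it with a kernel $K$ and a bandwidth $h=h_n$ gives
$$\hat f_n(y)=\frac1h\int K\Big(\frac{y-x}{h}\Big)\,d\hat F_n(x),\qquad a+h\le y\le b-h .$$

For the asymptotic theory of such estimators, see Mammen (1991), Durot and Lopuhaä (2014) and Lopuhaä and Musta (2017, 2019). Jankowski (2014) and Söhl (2015) treat fixed linear functionals of $\tilde f_n$, including cases where $f$ has flat parts. Han and Kato (2022) give Berry–Esseen bounds for unsmoothed isotonic regression, where the limit is not normal.

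The closest work is that of Lotfi Colvani and Zamini (2022). For strictly decreasing $f$ with two bounded derivatives, and under bandwidth conditions, their Theorem 2.6 bounds the Kolmogorov distance $\hat\Delta_n$ between the studentized $\hat f_n(y)$ and the standard normal law by
$$O\Big(\frac{(\log\log n)^{1/2}}{n^{1/2}h}+\frac1{(nh)^{1/2}}+\frac{(\log n)^{2/3}}{n^{1/6}h^{1/2}}+h+n^{1/2}h^{5/2}\Big).\tag{1.1}$$
The proof uses the theorem of Kiefer and Wolfowitz (1976), which requires a derivative bounded away from zero.

Here we remove all conditions on the smoothness and the slope of $f$, and we prove a lower bound as well. Suppose that $f$ is bounded, that it is bounded away from zero on the kernel window, that the window has probability at most $1/2$, and that $K$ is a density of bounded variation on $[-1,1]$. We show that
$$c\,(\rho_n+|m_n|\wedge1)-C(\varepsilon_n+v_n)\ \le\ \hat\Delta_n\ \le\ C\,(\rho_n+|m_n|\wedge 1+\varepsilon_n+v_n).$$
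In this bound $\varepsilon_n=(nhf(y))^{-1/2}$, $m_n$ is the standardized bias, and $v_n$ is the relative error of the asymptotic variance of the ordinary kernel estimator. The explicit quantity $\rho_n$ measures the effect of the monotonicity constraint. In the smooth case with $f'(y)<0$ and a centred Lipschitz kernel, (1.1) improves to $O(n^{-2/3}h^{-2}+n^{1/2}h^{5/2})$.

The proof borrows several ideas. Stein's method for functions of independent variables is used as in Chatterjee (2008) and Lachièze-Rey and Peccati (2017), and Hall and Barbour (1984) used Stein's identity for lower bounds. That the derivative of an isotonic projection averages over blocks is known from Meyer and Woodroofe (2000). Vertices are localized by comparing slopes, as in Durot and Lopuhaä (2014). The chaining over Whitney intervals is a standard route to Poincaré inequalities; see Jerison (1986). A local resolution scale similar to ours appears in Cai et al. (2013). We combine these with a convexity argument that controls the effect of one extra observation for any monotone $f$.

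Section 2 contains the results, and the Appendix contains the proofs.

## 2. Main results

Fix $y\in[a+h,b-h]$, put $k(x)=K((y-x)/h)$, and call $[y-h,y+h]$ the window. Let $f_n(y)=h^{-1}\int k\,dF_n$ be the ordinary kernel estimator, and set
$$\sigma_n^2=nh\operatorname{Var}f_n(y),\qquad \sigma^2=f(y)\!\int\! K^2,\qquad \hat\sigma_n^2=\hat f_n(y)\!\int\! K^2,\qquad \varepsilon_n=(nhf(y))^{-1/2}.$$
For an open interval $I=(u,v)\subset(a,b)$, define
$$\omega(I)=n|I|\Big(\sqrt{f(u+)}-\sqrt{f(v-)}\Big)^2,\qquad V(I)=\frac{\min_{z\in\mathbb R}\int_I(k-z)^2dx}{\int k^2dx}.$$
We call $I$ *flat* if $\omega(I)\le1$. This means that the decrease of $f$ over $I$ is at most of the order of the sampling noise. Let
$$\rho_n=\sup\Big\{\sum_{I\in\mathcal I}V(I):\ \mathcal I\text{ is a family of disjoint flat intervals}\Big\}\in[0,1].\tag{2.1}$$
Let $\ell(t)$ be the supremum of the $r$ for which $(t-r,t+r)$ is a flat subinterval of $(a,b)$, with $\ell(a)=\ell(b)=0$.

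**Assumptions**

**K** $\;K\ge0$ has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

**F** $\;f$ is nonincreasing, and $f(a+)\le A\,f((y+h)-)$ for some $A<\infty$.

**H** $\;F(y+h)-F(y-h)\le1/2$.

Unless stated otherwise, the positive constants $c,C$ depend only on $A$ and the total variation of $K$. If $f$ is bounded, $y$ is fixed and $f(y+)>0$, then **F** and **H** hold for all small $h$ with one value of $A$. For $m\in\mathbb R$, put
$$\Delta_n(m)=\sup_{x}\Big|P\Big(\frac{\sqrt{nh}}{\sigma_n}\big(\hat f_n(y)-E\hat f_n(y)\big)+m\le x\Big)-\Phi(x)\Big| .$$

**Theorem 2.1.** *Under* **K**, **F** *and* **H**, *for every $n$ and every $m\in\mathbb R$,*
$$c\,(\rho_n+|m|\wedge1)-C\varepsilon_n\le\Delta_n(m)\le C\,(\rho_n+|m|\wedge1+\varepsilon_n).$$

In particular, no choice of centering removes the term $\rho_n$. For the studentized estimator, let
$$\hat\Delta_n=\sup_x\Big|P\Big(\sqrt{nh}\big(\hat f_n(y)-f(y)\big)\le x\hat\sigma_n\Big)-\Phi(x)\Big|,\qquad v_n=\Big|\frac{\sigma_n^2}{\sigma^2}-1\Big|,$$
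$$m_n=\frac{\sqrt{nh}}{\sigma_n}\big(E\hat f_n(y)-f(y)\big),\qquad m_n^0=\frac{\sqrt{nh}}{\sigma_n}\big(Ef_n(y)-f(y)\big).$$

**Theorem 2.2.** *Under* **K**, **F** *and* **H**, *for every $n$,*
$$c\,(\rho_n+|m_n|\wedge1)-C(\varepsilon_n+v_n)\le\hat\Delta_n\le C\,(\rho_n+|m_n|\wedge1+\varepsilon_n+v_n).$$
*Moreover, $|m_n-m_n^0|\le C\int\sqrt{\ell(y-hu)/h}\;|dK|(u)$.*

**Remark 2.3.** The quantity $\rho_n$ depends on the unknown $f$. Its observable counterpart is $\hat\rho_n=\sum_BV(B)$, where $B$ runs over the maximal open intervals on which $\tilde f_n$ is constant.

**Lemma 2.4.** *Under* **K**, **F** *and* **H**, *$c\rho_n\le E\hat\rho_n\le(E\hat\rho_n^2)^{1/2}\le C\rho_n$.*

In the next two results, **K** holds, $f$ is a fixed bounded nonincreasing density, $y\in(a,b)$ is fixed, and $h\to0$. The implied constants may depend on $f$, $y$ and $K$.

**Lemma 2.5.** *(i) Suppose that $f(s)-f(t)\ge c_1(t-s)$ for $s<t$ near $y$, where $c_1>0$. Then $\rho_n=O(n^{-1/3}h^{-1})$, and $\rho_n=O(n^{-2/3}h^{-2})$ if $K$ is Lipschitz on $\mathbb R$. If also $f$ is Lipschitz near $y$ and $nh^3\to\infty$, the first order is exact when $K$ has a jump, and the second is exact when $K$ is Lipschitz.*

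*(ii) Suppose that $-f'(x)\asymp|x-y|^{\beta-1}$ near $y$ for some $\beta>1$, and put $\lambda_n=nh^{2\beta+1}$. If $\lambda_n$ is bounded, then $\rho_n\asymp1$. If $\lambda_n\to\infty$, and $K$ is Lipschitz on $\mathbb R$ and $C^2$ near $0$ with $K'(0)=0\ne K''(0)$, then*
$$\rho_n\asymp\begin{cases}\lambda_n^{-2/3},&\beta<13/4,\\ \lambda_n^{-2/3}\log\lambda_n,&\beta=13/4,\\ \lambda_n^{-5/(2\beta+1)},&\beta>13/4.\end{cases}$$

By Theorem 2.1, these orders of $\rho_n$ are also the exact orders of $\Delta_n(0)$ whenever $\varepsilon_n=o(\rho_n)$.

**Theorem 2.6.** *Suppose that $f''$ exists and is bounded near $y$, that $f'(y)<0$, and that $\int uK(u)du=0$. Put $r_n=n^{-2/3}h^{-2}$ if $K$ is Lipschitz on $\mathbb R$, and $r_n=n^{-1/3}h^{-1}$ otherwise. Then*
$$\hat\Delta_n=O\big(r_n+n^{1/2}h^{5/2}\big).$$
*This order is exact if $nh^3\to\infty$, $nh^5\to0$, $f''$ is continuous and nonzero at $y$, and $K$ is Lipschitz or has a jump.*

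**Remark 2.7.** No bandwidth makes (1.1) smaller than $n^{-1/18}$ in order. Theorem 2.6 gives $n^{-4/27}$ for Lipschitz kernels at $h=n^{-7/27}$, and $n^{-2/21}$ for the others at $h=n^{-5/21}$.

Strict monotonicity alone is not sufficient for (1.1). Take $f(x)=1-(x-\frac12)^3$ on $[0,1]$ and $y=\frac12$. The bandwidths of Lotfi Colvani and Zamini (2022) satisfy $nh^5\to0$, hence $nh^7\to0$. Lemma 2.5(ii) and Theorem 2.2 then give $\liminf\hat\Delta_n>0$, although (1.1) tends to zero.

## Appendix

We write $\rho,\varepsilon$ for $\rho_n,\varepsilon_n$, and $\|\cdot\|_2$ for the norm of $L^2(P)$. Measures are identified with their distribution functions. Put $\Lambda=nF$ and $N=\sum_{i\le n}\delta_{X_i}$. For an interval $J$, $pJ$ denotes the concentric interval of length $p|J|$.

Let $\mu$ be a finite sum of point masses in $(a,b)$, with least concave majorant $\hat\mu$ on $[a,b]$. Its *vertices* are $a$, $b$ and the kinks of $\hat\mu$. At each vertex, $\hat\mu=\mu$. The intervals $(u,v]$ between consecutive vertices are its *blocks*. The operator $P_\mu$ replaces a function on each block by its Lebesgue average over that block. Put
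$$g=\frac{k}{\sqrt{nh}\,\sigma_n},\qquad S(\mu)=\int g\,d\hat\mu,\qquad W=S(N)-ES(N).$$
Then $\Delta_n(m)$ is the Kolmogorov distance between the law of $W+m$ and $\Phi$.

We may take $g$ left-continuous. The signed measure $\nu=-dg$ is carried by the window and has total mass zero. It satisfies
$$g=\int 1_{(a,t]}\,\nu(dt)\ \text{ on }(a,b],\qquad S(\mu)=\int\hat\mu\,d\nu .$$
We have $n\operatorname{Var}g(X_1)=1$. By **H** and the Cauchy–Schwarz inequality, $(Eg(X_1))^2\le\frac12Eg(X_1)^2$. Together with **F** and **K**, this gives
$$1\le\int g^2d\Lambda\le2,\quad \sigma_n^2\asymp f(y),\quad nf(y)\!\int\! g^2dx\asymp1,\quad \|g\|_\infty\le\eta:=|\nu|(\mathbb R)\le C\varepsilon.\tag{2.2}$$

We need five auxiliary results. Let $\rho(\theta)$ be the supremum in (2.1) taken over intervals with $\omega\le\theta$. The function $V$ is monotone and superadditive, and
$$\omega(I)\le\frac{|I|}{|I'|}\,\omega(I')\quad\text{for }I\subset I'.\tag{2.3}$$

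**Lemma 2.8.** *(i) Cut an interval $I$ into $p\ge2$ equal pieces, and let $I_1,\dots,I_{p-1}$ be the unions of two consecutive pieces. Then $V(I)\le3p^2\sum_iV(I_i)$. Consequently $\rho(\theta)\le C\theta^2\rho$ for $\theta\ge1$.*

*(ii) For an open interval $B$, let $\mathcal W(B)$ be the set of maximal open dyadic intervals $J$ with $11J\subset B$. The intervals $3J$, $J\in\mathcal W(B)$, split into six families of disjoint intervals, and $V(B)\le C\sum_{J\in\mathcal W(B)}V(3J)$.*

*Proof.* By scaling $k$, we may assume $\int k^2=1$.

(i) Let $z_i$ be the mean of $k$ on the $i$th piece. Then $(|I|/p)(z_{i+1}-z_i)^2\le2V(I_i)$. Moreover, $V(I)\le\sum_iV(I_i)+(|I|/p)\sum_i(z_i-z_1)^2$. The Cauchy–Schwarz inequality gives the first claim.

If $\omega(I)\le\theta$ and $p=\lceil2\theta\rceil$, each $I_i$ is flat by (2.3). The even and the odd indices give two disjoint families, which proves the second claim.

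(ii) Let $d(x)$ be the distance from $x$ to the complement of $B$. By maximality, $4|J|\le d(x)\le13|J|$ for $x\in3J$ and $J\in\mathcal W(B)$. Hence two intersecting triples have lengths within a factor $2$. Sorting by the parity of $\log_2|J|$ and by position modulo $3$ gives the six families.

The intervals of $\mathcal W(B)$ tile $B$ up to countably many points. Number them from left to right as $J_i$, $i\in\mathbb Z$, with the midpoint of $B$ in the closure of $J_0$. Let $d_i$ be the value of $d$ at the right end of $J_i$. For $i\ge0$ we have $d_{i+1}=d_i-|J_{i+1}|\le\frac{12}{13}d_i$. Therefore $|J_l|\le4(12/13)^{l-i}|J_i|$ for $0\le i\le l$.

Let $z_i$ be the mean of $k$ on $J_i$, and put $V_i=V(3J_i)$. Two neighbours lie in the triple of the larger one, so $|J_i|(z_{i+1}-z_i)^2\le C(V_i+V_{i+1})$. Thus
$$|J_l|^{1/2}|z_l-z_0|\le C\sum_{i=0}^l(12/13)^{(l-i)/2}V_i^{1/2},\qquad l\ge0,$$
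and symmetrically for $l<0$. Young's convolution inequality now gives
$$V(B)\le\sum_l\big\{V(J_l)+|J_l|(z_l-z_0)^2\big\}\le C\sum_iV_i.\qquad\square$$

In the next three lemmas, $\mu=\sum_{i\le j}\delta_{X_i}$ with $n/2\le j\le n$. We write $\Pi$ for the counting function of $j$ independent uniform variables on $[0,1]$.

**Lemma 2.9.** *(i) Let $r,\kappa>0$. If $f\le\alpha$ on $(s,b)$, then with probability at least $1-e^{-jr\kappa^2}$,*
$$\Big(\frac{\mu(s,v]}{j(v-s)}\Big)^{1/2}<\sqrt\alpha+\kappa\quad\text{for all }v\in[s+r,b].$$
*If $f\ge\alpha$ on $(a,s)$, then with at least the same probability,*
$$\Big(\frac{\mu(u,s]}{j(s-u)}\Big)^{1/2}>\sqrt\alpha-\kappa\quad\text{for all }u\in[a,s-r].$$

*(ii) If $I=(s,s')$ and $(s-r,s'+r)\subset(a,b)$, the probability that $(s-r,s'+r)$ contains no vertex is at most $2\exp\{-r\omega(I)/(8|I|)\}$.*

*(iii) If $11J$ is flat, the probability that $3J$ contains no vertex is at least an absolute constant $c>0$.*

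*Proof.* (i) The process $\Pi(x)/x$ is a reverse martingale, and $Ee^{\theta\Pi(x)}\le\exp\{jx(e^\theta-1)\}$. Consider the event that, for some $x\in[x_0,1]$, the ratio $\Pi(x)/(jx)$ is at least $w$ (if $w>1$) or at most $w$ (if $0\le w<1$). By Doob's inequality, its probability is at most
$$\exp\{-jx_0(w\log w-w+1)\}\le\exp\{-jx_0(\sqrt w-1)^2\}.$$
By the quantile transformation, we may assume $\mu(s,v]\le\Pi(\alpha(v-s)\wedge1)$ in the first case, and $\mu(u,s]\ge\Pi(\alpha(s-u))$ in the second. Take $x_0=\alpha r$ and $\sqrt w=1\pm\kappa/\sqrt\alpha$. The cases $\alpha=0$ and $\alpha r>1$ are trivial, as is $\kappa>\sqrt\alpha$ in the second statement.

(ii) If there is no vertex, some block $(u,v]$ has $u\le s-r$ and $v\ge s'+r$. Since $\mu$ lies below its chord on this block,
$$\frac{\mu(u,s]}{s-u}\le\frac{\mu(s',v]}{v-s'}.$$
Then one of the conclusions of (i) fails with $\kappa=\frac12\big(\sqrt{f(s+)}-\sqrt{f(s'-)}\big)$.

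(iii) Put $I=11J$ and $z=jF(I)$, and let $z_0$ be a large absolute constant. Monotonicity gives $F(3J)\le\frac37F(I)$. If $z\le z_0$, then $3J$ contains no observation, and so no vertex, with probability at least $e^{-2z_0}$.

Let $z>z_0$, and map $I$ affinely onto $(0,1)$. By flatness, the square root of the conditional density of an observation in $I$ oscillates by at most $z^{-1/2}$. Its distribution function $G$ therefore satisfies $|G(t)-t|\le3z^{-1/2}$.

Given $\mu(I)=l$, the difference between $\mu$ and its chord over $I$ is
$$\sqrt l\,\mathbb U_l(G(t))+l(G(t)-t),$$
where $\mathbb U_l$ is a uniform empirical process. By Chebyshev's inequality, $z/2\le l\le2z$ with probability at least $1/2$, and then the second term is below $5\sqrt l$. The interval $3J$ corresponds to $(\frac4{11},\frac7{11})$, which $G$ maps into $[\frac14,\frac34]$.

By Donsker's theorem, $P(\sup_{[1/4,3/4]}\mathbb U_l<-5)$ is bounded away from zero for large $l$. On this event, $\mu$ lies strictly below a chord throughout $3J$, so $3J$ contains no vertex. $\square$

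**Lemma 2.10.** *Let $q=g-P_\mu g$ and $\hat\rho=\int q^2dx/\int g^2dx$. Then $c\rho\le E\hat\rho\le\|\hat\rho\|_2\le C\rho$. Moreover,*
$$\Big\|\int q^2d\Lambda\Big\|_2\le C\rho,\qquad E\int q^2d\Lambda\ge c\rho-C\varepsilon^2 .$$

*Proof.* We have $\hat\rho=\sum_BV(B)$, summed over the interiors of the blocks. Apply Lemma 2.8(ii) to each $B$. The intervals $J$ with $\omega(9J)\le1$ contribute at most $C\rho$.

For $i\ge0$, let $\mathcal D_i$ be the deterministic set of dyadic $J$ with $11J\subset(a,b)$ and $2^i<\omega(9J)\le2^{i+1}$. If $3J$ meets $3J'$ and $|J|\le|J'|/2$, then $9J\subset9J'$, so $\omega(9J')\ge2\omega(9J)$. Hence members of $\mathcal D_i$ with intersecting triples have equal length, and
$$\sum_{J\in\mathcal D_i}V(3J)\le3\rho(2^{i+1})\le C4^i\rho .$$
By Lemma 2.9(ii), an interval $J\in\mathcal D_i$ belongs to some $\mathcal W(B)$ with probability at most $2e^{-2^i/72}$. Minkowski's inequality yields
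$$\|\hat\rho\|_2\le C\rho+C\rho\sum_i4^ie^{-2^i/144}\le C\rho .$$
The upper bound for $\int q^2d\Lambda$ follows from **F** and (2.2).

Now let $I$ be flat and $J\in\mathcal W(I)$. If $3J$ contains no vertex, then $P_\mu g$ is constant on $3J$, so $\int_{3J}q^2dx\ge V(3J)\int g^2dx$. Lemmas 2.9(iii) and 2.8(ii) give
$$E\int_Iq^2dx\ge c\,V(I)\int g^2dx.\tag{2.4}$$
Summing over a disjoint family gives $E\hat\rho\ge c\rho$.

Finally, put $f_*=f((y+h)-)$. A flat $I$ with $V(I)>0$ meets the interior of the window. If $n|I|f_*\ge4$, flatness gives $f\ge f_*/4$ on $I$. Then (2.4) and (2.2) give $E\int_Iq^2d\Lambda\ge cV(I)$.

Every interval satisfies $V(I)\int g^2dx\le|I|\,|\nu|(I)^2$. So the members of a disjoint family with $n|I|f_*<4$ have total $V$ at most $C\eta^2\le C\varepsilon^2$. $\square$

For $t$ in the block $(u,v]$ of $\mu$, define the nonnegative quantities
$$D_\mu(t)=\hat\mu(t)-\mu(t),\qquad H_\mu(t)=\Lambda(t)-\frac{(v-t)\Lambda(u)+(t-u)\Lambda(v)}{v-u}.$$
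Both vanish at $b$, and we set them equal to zero at $a$.

**Lemma 2.11.** *For all $t\in[a,b]$, $E[D_\mu(t)+H_\mu(t)]\le C\sqrt{nf(y)\ell(t)}$.*

*Proof.* Let $t\in(a,b)$, $Z=\mu-jF$ and $\Xi=\min(t-u,v-t)$. Put
$$\zeta(r)=\sup_{s\in[a,b]}\frac{r\,|Z(s)-Z(t)|}{r\vee|s-t|}.$$
Whenever $\Xi\le r$,
$$D_\mu(t)+\frac jnH_\mu(t)=\frac{(t-u)(Z(v)-Z(t))-(v-t)(Z(t)-Z(u))}{v-u}\le2\zeta(r).$$
Doob's inequality for the martingale $(\Pi(x)-jx)/(1-x)$ on $[0,\frac12]$, together with symmetry, gives $E\sup_{x\le x_0}(\Pi(x)-jx)^2\le Cjx_0$. Splitting the range of $|s-t|$ dyadically and using **F**, we obtain
$$\|\zeta(r)\|_2\le C\sum_{i\ge0}2^{-i}\sqrt{nf(y)2^ir}\le C\sqrt{nf(y)r}.$$

Take $r>\ell(t)$. If $(t-r,t+r)\not\subset(a,b)$, then $\Xi\le r$. Otherwise this interval is not flat, and Lemma 2.9(ii) gives $P(\Xi>2^ir)\le2e^{-2^i/32}$ for $i\ge1$. In both cases,
$$E[D_\mu(t)+\tfrac12H_\mu(t)]\le2\|\zeta(2r)\|_2+2\sum_{i\ge1}\|\zeta(2^{i+1}r)\|_2\,P(\Xi>2^ir)^{1/2}\le C\sqrt{nf(y)r}.$$
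Let $r\downarrow\ell(t)$. $\square$

**Lemma 2.12.** *Let $n\ge2$, and suppose that $\ell\le(R+1)h$ on the window. The constants may now also depend on $R$. There are random variables $W_0$ and $\Theta\ge0$ with*
$$|W-W_0|\le\eta,\qquad E\Theta\ge c\rho-C\varepsilon^2,\qquad\|\Theta\|_2\le C\rho,$$
*such that, for every $\psi\in C^1$ with bounded derivative,*
$$\big|E[\psi'(W)-W\psi(W)]-E[\Theta\psi'(W_0)]\big|\le C\varepsilon\|\psi'\|_\infty+3E\,O_\psi .\tag{2.5}$$
*Here $O_\psi$ is the oscillation of $\psi'$ on $[W_0-\eta,W_0+\eta]$.*

*Proof.* **Step 1: adding one observation.** Put $\phi_t^\mu=P_\mu1_{(a,t]}$, which takes values in $[0,1]$. For any $\mu'$, the integral $\int\phi_t^\mu d\mu'$ is the value at $t$ of a chord of $\mu'$. It is therefore at most $\hat\mu'(t)$, with equality if $\mu'=\mu$. Using this twice, with $\mu_x=\mu+\delta_x$, gives
$$\phi_t^\mu(x)\le\hat\mu_x(t)-\hat\mu(t)\le\phi_t^{\mu_x}(x).$$
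Let $M=\sum_{i<n}\delta_{X_i}$, $\gamma(x)=S(M_x)-S(M)$, $q=g-P_Mg$ and $e=\gamma-P_Mg$. Integrating against $\nu$, we get
$$|\gamma|\le\eta,\qquad|e(x)|\le\int\big(\phi_t^{M_x}(x)-\phi_t^M(x)\big)\,|\nu|(dt).$$
By exchangeability,
$$E\int\phi_t^{M_x}(x)\,\Lambda(dx)=nE\phi_t^N(X_n)=E\int\phi_t^NdN=E\hat N(t)=\Lambda(t)+ED_N(t).$$
Also $\int\phi_t^Md\Lambda=\Lambda(t)-H_M(t)$. Hence, by Lemma 2.11 and (2.2),
$$E\int|e|\,d\Lambda\le\int E[D_N+H_M]\,d|\nu|\le C,\qquad E\int H_M\,d|\nu|\le C.\tag{2.6}$$
The function $1_{(a,t]}-\phi_t^M$ is supported in the block containing $t$, and $P_Mg$ is constant on that block. Therefore
$$\int q\,d\Lambda=\int H_M\,d\nu,\qquad\int q\,P_Mg\,d\Lambda=\int H_M\,P_Mg\,d\nu.\tag{2.7}$$

**Step 2: a covariance identity.** Let $X_i'$ be independent copies of the $X_i$. The martingale decomposition of $S(N)$ shows that
$$E[W\psi(W)]=\sum_{i=1}^nE\operatorname{Cov}_{X_i}\Big(\psi(W),\,S\Big(\sum_{l\le i}\delta_{X_l}+\sum_{l>i}\delta_{X_l'}\Big)\Big),$$
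where each covariance is taken in $X_i$ with all other variables fixed.

Put $M_1=M$. Obtain $M_2$ from $M_1$ by keeping the first $L$ points and replacing the others by their copies, where $L$ is independent and uniform on $\{0,\dots,n-1\}$. Then $M_2$ has the law of $M$. Define $\gamma_i,q_i,e_i$ from $M_i$ as in Step 1, and let $W_0=S(M_1)-ES(N)$. Then $W=W_0+\gamma_1(X_n)$. By symmetry,
$$E[W\psi(W)]=nE\operatorname{Cov}_\xi\big(\psi(W_0+\gamma_1(\xi)),\gamma_2(\xi)\big),\tag{2.8}$$
where $\xi$ has density $f$.

**Step 3: expansion.** Put
$$\tau=n\operatorname{Cov}_\xi(\gamma_1(\xi),\gamma_2(\xi)),\qquad\Theta=\int(q_1^2+q_2^2-q_1q_2)\,d\Lambda,$$
$$Y=\eta\sum_{i=1,2}\Big(\int|e_i|\,d\Lambda+\int H_{M_i}\,d|\nu|\Big).$$
By (2.6), $EY\le C\varepsilon$. The variable $\Theta$ lies between $\frac12$ and $\frac32$ times $\int(q_1^2+q_2^2)d\Lambda$, so Lemma 2.10 gives the stated bounds on $\Theta$.

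We have the identity
$$\int P_{M_1}g\,P_{M_2}g\,d\Lambda=\int g^2d\Lambda-\Theta-\sum_i\int q_i\,P_{M_i}g\,d\Lambda .$$
Since $|\gamma_i|$ and $|P_{M_i}g|$ are at most $\eta$, (2.7) yields
$$\Big|\int\gamma_1\gamma_2\,d\Lambda-\int g^2d\Lambda+\Theta\Big|\le Y,\qquad\frac1n\Big|\int\gamma_1d\Lambda\int\gamma_2d\Lambda-\Big(\int g\,d\Lambda\Big)^2\Big|\le Y.$$
Hence $|\tau-1+\Theta|\le2Y$. In the same way, $\int\gamma_i^2d\Lambda\le\int g^2d\Lambda+2Y\le2+2Y$.

Finally, $|\psi(W_0+\gamma_1)-\psi(W_0)-\gamma_1\psi'(W_0)|\le|\gamma_1|O_\psi$. By (2.8) and the Cauchy–Schwarz inequality,
$$\big|E[W\psi(W)]-E[\tau\psi'(W_0)]\big|\le E[(2+2Y)O_\psi].$$
Since $|\psi'(W)-\psi'(W_0)|\le O_\psi\le2\|\psi'\|_\infty$, (2.5) follows. $\square$

**Proof of Theorem 2.1.** Both inequalities are trivial unless $\varepsilon$ is below a small constant, so we assume that it is. By **H**, this implies $n\ge2$. Let $R\ge2$ be a constant to be chosen, and put $I_R=(y-Rh,y+Rh)$.

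*Case 1: $I_R$ is a flat subinterval of $(a,b)$.* Since $(\int k)^2\le2h\int k^2$, we have $\rho\ge V(I_R)\ge1-1/R\ge\frac12$. So the upper bound holds.

Write $I_R=(s,s')$. If $x$ is in the window and belongs to the block $(u,v]$ of $N$, concavity gives
$$\frac{N(u,s']}{s'-u}\le n\tilde f_n(x)\le\frac{N(s,v]}{v-s}.$$
Apply Lemma 2.9(i) at $s$ and $s'$, with $r=(R-1)h$ and $\kappa=2(nr)^{-1/2}$. By flatness, $\sqrt f$ oscillates by at most $\kappa$ on $I_R$. Thus, with probability at least $1-2e^{-4}>0.9$, we have $|\tilde f_n^{1/2}-f(y)^{1/2}|\le2\kappa$ throughout the window. On this event,
$$\sqrt{nh}\,|\hat f_n(y)-f(y)|/\sigma_n\le CR^{-1/2}.$$
Fix $R$ so that the right side is at most $\frac12$. Then $W+m$ falls in a fixed interval of length one with probability above $0.9$. A standard normal variable does so with probability below $0.4$. Hence $\Delta_n(m)\ge\frac14$, which gives the lower bound.

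*Case 2: $I_R$ is not a flat subinterval of $(a,b)$.* Then $\ell\le(R+1)h$ on the window, and Lemma 2.12 applies. Taking $\psi(w)=w$ gives $EW^2\le1+C\varepsilon\le2$.

For the upper bound, fix $x$. Let $\chi$ equal $1$ on $(-\infty,x]$, equal $0$ on $[x+24\eta,\infty)$, and be linear in between. The bounded solution of
$$\psi'(w)-w\psi(w)=\chi(w)-\int\chi\,d\Phi$$
satisfies $\|\psi\|_\infty\le\sqrt{\pi/2}$ and $\|\psi'\|_\infty\le2$ (Chen et al., 2011, Lemma 2.4). The equation then shows that
$$O_\psi\le C\eta(1+|W|)+\tfrac1{12}\,1\{x-2\eta\le W\le x+26\eta\}.$$
The indicator has expectation at most $28\eta+2\Delta_n(0)$. By (2.5),
$$\Big|E\chi(W)-\int\chi\,d\Phi\Big|\le C(\rho+\varepsilon)+\tfrac12\Delta_n(0).$$
Now $\Delta_n(0)$ is at most $24\eta$ plus the supremum over $x$ of the left side. Hence $\Delta_n(0)\le C(\rho+\varepsilon)$. Since $\sup_x|\Phi(x-m)-\Phi(x)|\asymp|m|\wedge1$, we obtain the upper bound, and also
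$$\Delta_n(m)\ge c(|m|\wedge1)-C(\rho+\varepsilon).\tag{2.9}$$

It remains to show that
$$\Delta_n(m)\ge c\rho-C\varepsilon,\tag{2.10}$$
because a suitable convex combination of (2.9) and (2.10) is the lower bound. If $|m|>6$, Chebyshev's inequality gives $\Delta_n(m)\ge\frac12$.

Let $|m|\le6$. Choose a smooth, odd, compactly supported $\psi_1$ with $\psi_1'=1$ on $[-1,1]$, and put $\psi(w)=T\psi_1(w/T)$. Then
$$E[\Theta\psi'(W_0+m)]\ge E\Theta-C\|\Theta\|_2P(|W_0+m|>T)^{1/2}\ge c\rho-C\varepsilon^2-C\rho/T .$$
Fix $T$ so large that the last term is at most $c\rho/2$. Applying (2.5) to $\psi(\cdot+m)$, for which $O_\psi\le C\eta$, we find
$$E\big[\psi'(W+m)-(W+m)\psi(W+m)\big]+mE\psi(W+m)\ge c\rho/2-C\varepsilon .$$
The functions $\psi'(w)-w\psi(w)$ and $\psi(w)$ have bounded variation and integrate to zero against $d\Phi$. So the left side is at most $C\Delta_n(m)$, which proves (2.10). $\square$

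**Proof of Theorem 2.2.** Put $U=\sqrt{nh}(\hat f_n(y)-f(y))/\sigma$ and $\kappa=\varepsilon(\int K^2)^{1/2}$. Then $\hat\sigma_n^2/\sigma^2=1+\kappa U\ge0$. The map $u\mapsto x(u)=u/\sqrt{1+\kappa u}$ is an increasing bijection from $(-1/\kappa,\infty)$ onto $\mathbb R$, and
$$\big\{\sqrt{nh}(\hat f_n(y)-f(y))\le x(u)\hat\sigma_n\big\}=\{U\le u\}.$$
For $|u|\le1/(2\kappa)$, we have $|x(u)-u|\le C\kappa u^2$ and $|x(u)|\ge|u|/2$. For the other $u$, the numbers $u$ and $x(u)$ have the same sign and modulus at least $c/\kappa$. Hence $\sup_u|\Phi(x(u))-\Phi(u)|\le C\kappa$. Since also $\Phi(-1/\kappa)\le C\kappa$,
$$\Big|\hat\Delta_n-\sup_u|P(U\le u)-\Phi(u)|\Big|\le C\varepsilon .$$
Moreover, $U=(\sigma_n/\sigma)(W+m_n)$ and $\sup_x|\Phi(x\sigma_n/\sigma)-\Phi(x)|\le Cv_n$. Thus $|\hat\Delta_n-\Delta_n(m_n)|\le C(\varepsilon+v_n)$, and Theorem 2.1 gives the first assertion.

The second assertion follows from Lemma 2.11, (2.2) and the identity
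$$m_n-m_n^0=\int ED_N(t)\,\nu(dt).\tag{2.11}$$
$\square$

**Proof of Lemma 2.4.** This is Lemma 2.10 with $\mu=N$. $\square$

**Proof of Lemma 2.5.** In both parts, $f$ is strictly decreasing near $y$. So, for large $n$, every flat interval meeting the window lies in the neighbourhood where the hypotheses hold. We also use that $V((y-2h,y+2h))\ge\frac12$.

(i) Near $y$ we have $\omega(I)\ge cn|I|^3$, so the relevant flat intervals have length at most $Cn^{-1/3}$. In general $V(I)\le Ch^{-1}|I|\,(|dk|(I))^2$. For Lipschitz $K$, we have $V(I)\le Ch^{-1}|I|^2\int_Ik'^2$. Summation gives the two upper bounds.

If $f$ is Lipschitz, all intervals near $y$ of length at most $cn^{-1/3}$ are flat. Lemma 2.8(i), applied to $(y-2h,y+2h)$ with $p\asymp n^{1/3}h$, gives $\rho\ge cp^{-2}$. If $K$ has a jump, the interval of length $cn^{-1/3}$ centred at the jump of $k$ has $V\ge cn^{-1/3}h^{-1}$.

(ii) Use the coordinate $u=(x-y)/h$. Let an interval $I$ have length $l$ in this coordinate, and put $d=\sup_I|u|$. Then $\omega(I)\asymp\lambda_nl^3d^{2\beta-2}$. If $\lambda_n$ is bounded, then $\rho(\theta)\ge\frac12$ for a constant $\theta$, and Lemma 2.8(i) gives $\rho\ge c$.

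Let $\lambda_n\to\infty$, and put $l_0=\lambda_n^{-1/(2\beta+1)}$. The conditions on $K$ give $V(I)\le Cl^3d^2$. They also give $V(I)\ge cl^3d^2$ when $d$ is below some $u_0>0$.

A flat interval satisfies $l/d\le C(l_0/d)^{(2\beta+1)/3}$. Hence, for a large constant $C'$, a flat interval with $d\ge C'l_0$ has $l\le d/2$ and
$$V(I)\le C\lambda_n^{-2/3}\int_I|u|^{(10-4\beta)/3}du .$$
Such an interval lies in $[-2,2]$ if it meets the window. Disjoint intervals with $d<C'l_0$ contribute at most $Cl_0^5$ in total.

Conversely, cut each interval $(2^il_0,2^{i+1}l_0)\subset(0,u_0)$, $i\ge0$, into equal flat pieces of length comparable to $\lambda_n^{-1/3}(2^il_0)^{(2-2\beta)/3}$. These pieces give a matching lower bound. Therefore
$$\rho\asymp\lambda_n^{-2/3}\int_{l_0}^1u^{(10-4\beta)/3}du ,$$
and evaluating the integral gives the three cases. $\square$

**Proof of Theorem 2.6.** Constants may now depend on $f$, $y$ and $K$. We may assume $nh^3\ge1$ and $nh^5\le1$, since otherwise the bound is trivial. We first show that, for $s,t$ in a small fixed neighbourhood of $y$,
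$$|ED_N(t)-ED_N(s)|\le Cn^{1/3}|t-s|+C.\tag{2.12}$$

Let $U_1,\dots,U_n$ be independent and uniform on $\mathbb R/\mathbb Z$. Let $N^t$ be the counting measure of the points $F^{-1}((F(t)+U_i)\bmod1)$, so that $N^t$ has the law of $N$. For small $p>0$ and $p'\ge0$, let $\Pi_-$ and $\Pi_+$ count the $U_i$ in the arcs $(-p,0]$ and $(0,p']$.

Consider the chord of $N^t$ between $F^{-1}(F(t)-p)$ and $F^{-1}(F(t)+p')$. At $t$, it exceeds $N^t(t)$ by
$$w_t(\Pi_-+\Pi_+)-\Pi_-,\qquad w_t=\Big(1+\frac{p'Q_t^+}{p\,Q_t^-}\Big)^{-1}.$$
Here $Q_t^-$ and $Q_t^+$ are the averages of $(F^{-1})'$ over $(F(t)-p,F(t))$ and $(F(t),F(t)+p')$, and $w_t=1$ if $p'=0$. Near $F(y)$, the function $(F^{-1})'$ is bounded away from zero and has a Lipschitz derivative. Therefore
$$|\partial_tw_t|\le\tfrac14\big|\partial_t\log(Q_t^+/Q_t^-)\big|\le C(p+p').$$

Let $B_t$ be the block of $N^t$ containing $t$. Suppose that $|B_t|$ is below a small constant, and choose $p,p'$ so that the chord is the one over $B_t$. The same $p,p'$ define a chord of $N^s$, which gives a lower bound for $D_{N^s}(s)$. Hence
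$$D_{N^t}(t)-D_{N^s}(s)\le C|t-s|\,|B_t|\,N^t(B_t)\le Cn|t-s|\,|B_t|^2 .$$
The last step uses that a nonincreasing density on $[a,b]$ is at most $1/(t-a)$ at $t$.

Apply Lemma 2.9(ii) to the middle thirds of $(t-r,t)$ and $(t,t+r)$. It gives $P(|B_t|>2r)\le4e^{-cnr^3}$ for all $r$ below a small constant. Thus $E|B_t|^2\le Cn^{-2/3}$. On the exponentially unlikely event that $B_t$ is not short, use $D_{N^t}\le n$. Exchanging $s$ and $t$ completes the proof of (2.12).

Since $\nu$ has total mass zero, (2.11) and (2.12) give
$$|m_n-m_n^0|\le C\varepsilon(n^{1/3}h+1)\le C(nh^3)^{-2/3}\,n^{1/2}h^{5/2}+C\varepsilon .$$
Taylor's formula gives $m_n^0=O(n^{1/2}h^{5/2})$ and
$$v_n=O(h)=O\big((nh^3)^{-1/2}\,n^{1/2}h^{5/2}\big).$$
Also $\varepsilon=o(r_n)$, because $nh^5\le1$. The upper bound now follows from Theorem 2.2 and Lemma 2.5(i).

Under the additional conditions, $|m_n^0|\asymp n^{1/2}h^{5/2}\to0$ and $\rho\asymp r_n$. The terms $|m_n-m_n^0|$, $v_n$ and $\varepsilon$ are then all $o(r_n+n^{1/2}h^{5/2})$. The lower bound of Theorem 2.2 shows that the order is exact. $\square$

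## Conclusions

Under **K**, **F** and **H**, the Kolmogorov distance between the standardized smoothed Grenander estimator and the normal law has order $\rho_n+|m_n|\wedge1$, up to an additive term of order $\varepsilon_n$. This holds in finite samples and allows flat parts, jumps and nowhere smooth densities. Studentization adds the term $v_n$. For general $f$, the part of the bias caused by the monotonicity constraint is bounded only from above, and we have not evaluated the constants.
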